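# Stochastic Equilibrium for All Convex Technologies and the Law of Demand

Claude

*Autonomous unpublished manuscript*

We study a stochastic version of Polterovich's equilibrium model on a finite acyclic graph, with quantities in $L_\infty$ and prices in $L_1$. Incomes are given, and demand is continuous, strictly positive and subject to the usual boundary condition. Suppose that the initial markets are non-random and that every later market receives a fresh continuous shock. We prove that an equilibrium exists for every admissible convex production sector if and only if demand at the later markets is almost surely monotone. Sufficiency, which is known in substance, is derived from the biting lemma. Necessity is the new part. Under the weak axiom of revealed preference, a failure of monotonicity yields a technology for which even approximate equilibria do not exist. The construction also gives a converse to the classical existence theorem for monotone variational inequalities, for superposition operators on atomless spaces.

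*Keywords:* stochastic equilibrium, law of demand, monotone operators, variational inequalities, biting lemma, approximate equilibrium

*2020 Mathematics Subject Classification:* 91B50, 49J40, 47H05, 90C15

## 1. Introduction

This paper is about the existence of competitive equilibrium under uncertainty when the set of states is not countable. Producers choose random input–output plans from convex sets in $L_\infty$ and maximize expected profit. Consumers spend a given income in each state. One looks for prices in $L_1$ that clear all markets almost surely. The deterministic model is due to Polterovich [17]. Stochastic versions were developed by Evstigneev and Katyshev [5] and, on directed graphs, by Evstigneev and Taksar [6].

The existence theory for these stochastic models rests on monotone operators. It assumes the *law of demand*: a change in prices and the resulting change in demand have a non-positive scalar product. This is a real restriction, since utility maximization guarantees it only under additional curvature conditions [16]. It is also easy to take for a technical one. It is unnecessary when there are finitely many states. In exchange economies with a continuum of states and finitely many assets, it can be avoided by means of Fatou's lemma [2].

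Evstigneev and Flåm [4] used the biting lemma to construct $L_1$ prices in the optimization version of the model. They conjectured ([4], Remark 3.1) that their method extends to equilibrium. Existence theorems under monotonicity hypotheses were subsequently given in [7] and [8]. This leaves the question of how far any existence method can go: for which demand functions does an equilibrium exist whatever the technology?

We answer this question under the standing assumptions of Section 2. If the initial markets are non-random and each later market receives a fresh continuous shock, the law of demand at the later markets is necessary as well as sufficient. Any violation of positive probability, however small, can be combined with a single profit-maximizing firm so that no equilibrium exists. The firm's technology is given by an output bound and countably many linear capacity constraints. If demand comes from utility maximization, there are no approximate equilibria either. Statements of this form are called maximal domain theorems; a well-known one, for indivisible goods, is in [11]. We include a short biting-lemma proof of sufficiency, because our assumptions differ from those of [5]–[8], but the contribution of the paper is the converse.

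The same construction applies to variational inequalities with a convex term for the superposition operator of a continuous vector field on an atomless space. All such inequalities on bounded closed convex sets are solvable exactly when the field is monotone. All are approximately solvable exactly when it is monotone or a gradient. A converse of a different kind is known for Minty's inequality, in which the operator is evaluated at the test point [13]. That converse holds in finite dimensions, where ours is false by Brouwer's theorem.

Examples without approximate solutions are known for Lipschitz maps of non-compact convex sets (Lin and Sternfeld [14]) and for Bayesian games (Simon and Tomkowicz [19]). In those examples one is free to design the nonlinearity. Here the demand is prescribed and merely continuous, and only a convex set may be chosen. We borrow from [19] the idea of a recursion on a tree that has no approximate measurable solution. We analyze the recursion by the two-copy coupling familiar from [1].

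Section 2 contains the model, the results and three lemmas. Existence is proved in Section 3, the lemmas in Section 4, and non-existence in Section 5.

## 2. The problem and the results

Let $(\Omega,\mathcal F,P)$ be a probability space. Consider a directed graph with vertices $0,\dots,T$ whose arcs $j\to t$ satisfy $j<t$. Each vertex $t$ is a market for $d$ goods and carries a $\sigma$-algebra $\mathcal F_t\subseteq\mathcal F$, with $\mathcal F_j\subseteq\mathcal F_t$ whenever $j\to t$. A vertex is *initial* if no arc enters it. The chain $0\to1\to\dots\to T$ gives the dynamic setting of [4].

We write $L_r(t)$ for $L_r(\Omega,\mathcal F_t,P;R^d)$ and $\mathcal X_t$ for the nonnegative cone of $L_\infty(t)$. Put $e=(1,\dots,1)$ and $|a|=\sum|a^i|$, and let $R^d_{++}$ be the open positive orthant. Scalar products in $R^d$ are written by juxtaposition. Inequalities between random vectors hold coordinatewise and almost surely (a.s.).

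*Demand* at market $t$ is a function $c_t:\Omega\times R^d_{++}\to R^d_{++}$. Throughout, it satisfies the following conditions.

**(D.1)** $c_t(\omega,p)$ is $\mathcal F_t$-measurable in $\omega$ and continuous in $p$.

**(D.2)** $p\,c_t(\omega,p)=w_t(\omega)$, where the income $w_t$ lies between two positive constants.

**(D.3)** $|c_t(\omega,p)|\to\infty$ as $p$ tends to a boundary point of $R^d_{++}$.

We usually omit $\omega$. A function $c$ obeys the *law of demand* if
$$(p-q)(c(p)-c(q))\le0\quad\text{for all }p,q.\tag{1}$$
Under (D.2), this is equivalent to $p\,c(q)+q\,c(p)\ge2w$.

A *production sector* consists of endowments $a_t\in\mathcal X_t$ and technology sets $Z_j\subseteq\mathcal X_j\times\prod_{t:\,j\to t}\mathcal X_t$. An element $z_j=(x_j,(y_{jt}))$ of $Z_j$ lists the input bought at $j$ and the outputs delivered along the arcs. A *program* is a family $z=(z_j)$ with $z_j\in Z_j$. Its net supply is
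$$g_t(z)=a_t+\sum_{j:\,j\to t}y_{jt}-x_t.\tag{2}$$
The sector is *admissible* if it has the following properties.

**(A.1)** $Z_j$ is convex, contains $0$, is bounded in $L_\infty$ and is closed under a.s. convergence.

**(A.2)** If $z_j,z_j'\in Z_j$ and $\Gamma\in\mathcal F_j$, then $\chi_\Gamma z_j+(1-\chi_\Gamma)z_j'\in Z_j$.

**(A.3)** For some program $z$ and some constant $\delta>0$, we have $g_t(z)\ge\delta e$ for all $t$.

These are the technological conditions of [4], together with boundedness and closedness.

Put $\langle p,g\rangle=\sum_tEp_tg_t$ and $\sigma(p)=\sup_z\langle p,g(z)\rangle$. A *price system* is a family $p=(p_t)$ with $p_t\in L_1(t)$ and $p_t\in R^d_{++}$ a.s. A price system and a program form an *equilibrium* if
$$\langle p,g(z)\rangle=\sigma(p),\qquad g_t(z)=c_t(p_t)\ \text{ for all }t.\tag{3}$$
The first condition says that every producer maximizes expected profit, and the second that markets clear. They form an *$\epsilon$-equilibrium* if
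$$\langle p,g(z)\rangle\ge\sigma(p)-\epsilon,\qquad P\{|g_t(z)-c_t(p_t)|>\epsilon\}\le\epsilon\ \text{ for all }t.\tag{4}$$

The main theorem uses one assumption on information.

**(I)** If $t$ is initial, $\mathcal F_t$ is trivial. For every other $t$, there are an arc $j\to t$ and an $\mathcal F_t$-measurable random variable that is uniform on $[0,1]$ and independent of $\mathcal F_j$.

On a chain, (I) holds if the filtration is generated by independent shocks with continuous distributions at dates $1,\dots,T$. Demand may depend on these shocks in any measurable way.

**Theorem 2.1.** *Assume (D.1)–(D.3) and (I). An equilibrium exists for every admissible production sector if and only if, for every non-initial $t$, the function $c_t(\omega,\cdot)$ obeys the law of demand a.s.*

This follows at once from the next two theorems, neither of which assumes (I).

**Theorem 2.2.** *Suppose that, for each $t$, the function $c_t(\omega,\cdot)$ obeys the law of demand for almost all $\omega$ outside the atoms of $(\Omega,\mathcal F_t,P)$. Then every admissible production sector has an equilibrium.*

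**Theorem 2.3.** *Let $j\to t$ be an arc for which some $\mathcal F_t$-measurable uniform random variable is independent of $\mathcal F_j$.*

*(a) If $c_t(\omega,\cdot)$ violates the law of demand with positive probability, then some admissible production sector has no equilibrium.*

*(b) If, with positive probability, $c_t(\omega,\cdot)$ both violates the law of demand and is not a gradient, then there are an admissible production sector and an $\epsilon>0$ for which no $\epsilon$-equilibrium exists.*

*In both cases the only production decision is the choice of $y_{jt}$ from a set*
$$Y=\{y\in\mathcal X_t:\ y\le Me,\ \ E[\alpha_ky\mid\mathcal F_j]\le1,\ k=1,2,\dots\},\tag{5}$$
*where the coordinates of all the $\alpha_k\in\mathcal X_t$ lie between two positive constants.*

**Remark 2.4.** The demand of a consumer who maximizes a locally non-satiated utility satisfies the *weak axiom*: $q\,c(p)\le w$ implies $p\,c(q)\ge w$. Under this axiom, the hypothesis of (a) implies that of (b).

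Indeed, let $c=\nabla\psi$. Then (D.2) gives $\psi(\lambda p)=\psi(p)+w\ln\lambda$, so that
$$c(\lambda p)=c(p)/\lambda.\tag{6}$$
Apply the axiom to $p$ and $\lambda q$, with $\lambda=w/(q\,c(p))$. This gives $(p\,c(q))(q\,c(p))\ge w^2$, and (1) follows from the inequality between the arithmetic and geometric means.

For example, take $w=1$ and the smooth, strictly concave utility $u(x,y)=10\ln x-y^{-10}$. The bundle $(x,y)$ is demanded at the prices $(x^{-1},y^{-11})/(1+y^{-10})$, and (D.1)–(D.3) hold. For the bundles $(1,1)$ and $(1/2,4/5)$ we get $p\,c(q)+q\,c(p)<1.98$. So this consumer, whose tastes are not random, can be paired with one firm in such a way that approximate equilibria fail to exist.

We next state the result on variational inequalities. Let $P$ be atomless and let $f:R^d\to R^d$ be continuous. Consider pairs $(C,\phi)$ in which $C\subseteq L_\infty(\Omega;R^d)$ is non-empty, convex, bounded and closed under a.s. convergence, and $\phi:C\to R$ is convex and $L_2$-continuous. The problem is to find $u\in C$ such that
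$$Ef(u)(v-u)+\phi(v)-\phi(u)\ge-\epsilon\quad\text{for all }v\in C.\tag{7}$$
As usual, $f$ is called *monotone* if $-f$ satisfies (1) on $R^d$.

**Theorem 2.5.** *(a) Problem (7) with $\epsilon=0$ is solvable for all such $(C,\phi)$ if and only if $f$ is monotone.*

*(b) It is solvable for all such $(C,\phi)$ and all $\epsilon>0$ if and only if $f$ is monotone or a gradient.*

The "if" parts are classical; see [12] and [3].

The converse statements depend on three lemmas. The first removes the need for differentiability of demand. Note that it does not require $\zeta'$ to be independent of $m$.

**Lemma 2.6.** *Let $m(\omega,v)$, $v\in R^d$, be a bounded vector function, measurable in $\omega$ and continuous in $v$. Let $\zeta'$ be a uniform random variable independent of a $\sigma$-algebra $\mathcal H$. For each $\epsilon>0$ there is a $\sigma(\zeta')$-measurable random vector $\eta$, with $|\eta|\le\epsilon$, such that $E[m(v+\eta)\mid\mathcal H]$ has a version of class $C^2$ in $v$.*

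In the other two lemmas, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$ over $[0,1]$. The symbols $J'(s;\Delta)$ and $J''(s;\Delta)$ denote the first and second derivatives of $J(s+\tau\Delta)$ at $\tau=0$.

**Lemma 2.7.** *There are a non-empty weakly compact convex set $K\subseteq L_2[0,1]$ of functions bounded by $\sqrt2$, and a continuous cubic polynomial $J$ with $|J''(s;\Delta)|\le\|\Delta\|^2$ for $s\in K$, such that for every $s\in K$ some $r\in K$ satisfies $J'(s;r-s)<0$.*

Let $\mathcal L$ be the open set of $2\times2$ matrices of the form
$$L=\Sigma+\gamma\begin{pmatrix}0&1\\0&0\end{pmatrix},$$
where $\gamma>0$, $\Sigma$ is symmetric, and $\Sigma-50\gamma I$ is positive definite.

**Lemma 2.8.** *Let $K$ be the set of pairs $s=(x,u)$ of measurable functions $[0,1]\to[-1,1]$, and let $L\in\mathcal L$. There are a bounded continuous convex function $\Phi_0$ on $K$ and a number $\epsilon_0>0$ such that for every $s\in K$ some $r\in K$ satisfies*
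$$\Phi_0(r)-\Phi_0(s)-\langle Ls,r-s\rangle\le-\epsilon_0.\tag{8}$$

We also use three standard facts.

- *Biting lemma* ([18]; [4], Lemma 2.2). An $L_1$-bounded sequence has a subsequence $q_n$ for which there are events $\Delta_n$ with $P(\Delta_n)\to1$ and $\chi_{\Delta_n}q_n$ uniformly integrable.
- *Fan's lemma* [10]. Let $\Pi$ be compact and convex, and let $F(q)$, $q\in\Pi$, be closed subsets of $\Pi$. If the convex hull of any $q_1,\dots,q_k$ is covered by $F(q_1),\dots,F(q_k)$, then the sets $F(q)$ have a common point.
- *Minimax theorem* [9]. Let a real function be convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_y=\sup_y\min_x$.

## 3. Proof of the existence theorem

*1st step.* We first confine prices to the set $\Pi_n=\{p:\ e/n\le p_t\le ne\}$. Both $\Pi_n$ and the set $\mathcal S$ of all net supplies $g(z)$ are convex and weakly compact in $\prod_tL_2(t)$.

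For $p,q\in\Pi_n$, let $c_t[p,q]$ equal $c_t(p_t)$ on the atoms of $\mathcal F_t$ and $c_t(q_t)$ elsewhere. Put
$$F(q)=\{p\in\Pi_n:\ \sigma(q)-\sigma(p)\ge\langle q-p,c[p,q]\rangle\}.$$
This set is weakly closed. Indeed, $\sigma$ is weakly lower semicontinuous, the contribution of the atoms is a uniformly convergent series of weakly continuous functions, and the remaining part is affine and continuous in $p$.

Let $p=\sum\theta_kq^k$ be a convex combination. By (1),
$$\sum\theta_k\langle q^k-p,c[p,q^k]\rangle\le\sum\theta_k\langle q^k-p,c(p)\rangle=0\le\sum\theta_k\sigma(q^k)-\sigma(p).$$
Hence $p$ belongs to some $F(q^k)$, and Fan's lemma yields a point $p^n$ common to all the $F(q)$. Replace $q$ by $p^n+\tau(q-p^n)$, use the convexity of $\sigma$, and let $\tau\downarrow0$. With $c^n=c(p^n)$, we obtain
$$\sigma(q)-\sigma(p^n)\ge\langle q-p^n,c^n\rangle,\qquad q\in\Pi_n.\tag{9}$$

Put $\bar w=\sum Ew_t$. By (9) and the minimax theorem, some $g^n\in\mathcal S$ satisfies $\langle q,g^n-c^n\rangle\ge\sigma(p^n)-\bar w$ for all $q\in\Pi_n$. Give $q$ the value $n$ in the coordinates where $g^n<c^n$, and the value $1/n$ in the others. Then
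$$\sigma(p^n)+n\|(c^n-g^n)^+\|_1\le\bar w+O(1/n).\tag{10}$$
By (A.3), $\sigma(p^n)\ge\delta\|p^n\|_1$. Thus $p^n$ is bounded in $L_1$, and $(c^n-g^n)^+\to0$ in $L_1$. In particular, $c^n$ is uniformly integrable.

*2nd step.* We now follow [4]. Along a subsequence, the biting lemma gives sets $\Delta^n_t\in\mathcal F_t$ with $P(\Delta_t^n)\to1$ and $\chi_{\Delta^n_t}p^n_t$ uniformly integrable. By taking intersections, we may assume that $\Delta^n_t\subseteq\Delta^n_j$ when $j\to t$. Along a further subsequence,
$$\chi_{\Delta^n_t}p^n_t\to p_t,\qquad c^n\to\bar c,\qquad g^n\to g\in\mathcal S$$
weakly in $L_1$. Here $p\ge0$ and $0\le\bar c\le g$.

For any program $z$, the family $\tilde z_j=\chi_{\Delta^n_j}z_j$ is a program, and $g_t(\tilde z)\ge\chi_{\Delta^n_t}g_t(z)$. Therefore $\sum_tE\chi_{\Delta^n_t}p^n_tg_t(z)\le\sigma(p^n)$. In the limit, (10) gives
$$\sigma(p)\le\bar w.\tag{11}$$

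*3rd step.* We claim that, a.s.,
$$p_t\bar c_t\le w_t\quad\text{implies}\quad p_t\in R^d_{++}\ \text{ and }\ \bar c_t=c_t(p_t).\tag{12}$$
On an atom, $p^n_t\to p_t$ and $c^n_t\to\bar c_t$ in $R^d$, so the conclusion follows from (D.3) and continuity.

Outside the atoms, $2w_t\le p^n_tc_t(q)+q\,c^n_t$ for each constant $q\in R^d_{++}$. Multiply by $\chi_{\Delta_t^n}$ and pass to the weak limit. We get $2w_t\le p_tc_t(q)+q\bar c_t$ a.s., first for rational $q$ and then for all $q$. Where $p_t\bar c_t\le w_t$, it follows that
$$(q-p_t)(c_t(q)-\bar c_t)\le0,\qquad q\in R^d_{++}.$$
Taking $q=p_t+\tau e$ gives $|c_t(q)|\le|\bar c_t|$, so $p_t\in R^d_{++}$ by (D.3). Taking $q=p_t+\tau v$ with arbitrary $v$, and letting $\tau\downarrow0$, gives $\bar c_t=c_t(p_t)$. This proves (12).

By (12) and (D.2), $p_t\bar c_t\ge w_t$ a.s. Hence
$$\bar w\le\langle p,\bar c\rangle\le\langle p,g\rangle\le\sigma(p)\le\bar w,$$
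and equality holds throughout. Using (12) again, $p$ is strictly positive and $g=\bar c=c(p)$. Theorem 2.2 is proved. $\square$

## 4. Proofs of the lemmas

*Proof of Lemma 2.6.* From $\zeta'$ construct independent vectors $\xi_1,\xi_2,\dots$ whose common law $\nu$ has a $C^\infty$ density supported in $\{|u|\le1\}$. If $\Theta(\omega,u)$ is bounded, measurable in $\omega$ and continuous in $u$, then
$$E[\Theta(\xi_n)\mid\mathcal H]\to E\Big[\int\Theta(u)\,\nu(du)\ \Big|\ \mathcal H\Big]\quad\text{in }L_1.\tag{13}$$
To see this, approximate $\Theta$ by simple random elements of the space of continuous functions on the ball. It then suffices to treat $\Theta=X(\omega)\varphi(u)$ with $\int\varphi\,d\nu=0$ and $\int\varphi^2d\nu=1$. The variables $\varphi(\xi_n)$ are conditionally orthonormal given $\mathcal H$. Bessel's inequality gives $\sum_n(E[X\varphi(\xi_n)\mid\mathcal H])^2\le E[X^2\mid\mathcal H]$, and (13) follows.

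Put $\delta_k=\epsilon2^{-k}$. Let $\nu_k$ be the law of $\sum_{i>k}\delta_i\xi_i$, and set
$$m_k(v)=\int m(v+u)\,\nu_k(du),\qquad k\ge0.$$
The measure $\nu_k$ has a smooth compactly supported density, so each derivative of $m_k$ is bounded by a non-random constant. Moreover, $m_{k-1}(v)=\int m_k(v+\delta_ku)\,\nu(du)$.

We replace the averaged summands by actual random vectors one at a time, as in Lindeberg's method. Define
$$\eta_0=0,\qquad\eta_k=\eta_{k-1}+\delta_k\xi_{n_k},\qquad H_k(v)=E[m_k(v+\eta_k)\mid\mathcal H],$$
using regular conditional distributions so that $H_k$ is smooth. Suppose that $\eta_{k-1}$ has been chosen. By (13), as $n_k\to\infty$, the function $H_k$ and each of its derivatives converge in probability, at each $v$, to those of $H_{k-1}$. The bounds on the derivatives do not depend on $n_k$. We can therefore choose $n_k$ so that the $C^2$ norm of $H_k-H_{k-1}$ on $\{|v|\le k\}$ exceeds $2^{-k}$ with probability less than $2^{-k}$.

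By the Borel–Cantelli lemma, $H_k$ converges a.s. in $C^2$ on every ball. Also $\eta_k\to\eta$ with $|\eta|\le\epsilon$, and $m_k(v+\eta_k)\to m(v+\eta)$ boundedly. Thus $\lim H_k$ is the required version. $\square$

*Proof of Lemma 2.7.* On $[0,1]$, take a standard normal variable $N$ and an independent variable $\theta$ uniform on $[0,2\pi]$. Put $\xi_\tau=\sqrt2\cos(\tau N+\theta)$. Then
$$\langle\xi_\tau,\xi_{\tau'}\rangle=k(\tau-\tau'),\qquad k(v)=\exp(-v^2/2).$$
The curve $\xi_\tau$ is continuously differentiable in $L_2$, has a bounded derivative, and tends weakly to $0$ as $\tau\to\infty$.

Let $K$ consist of the vectors $s=\int\xi_\tau\,\mu(d\tau)$, where $\mu$ is a nonnegative measure on $[1,\infty)$ of mass at most $1$. With $\xi_\infty=0$, this is a weakly continuous affine image of the set of probability measures on $[1,\infty]$. It is therefore convex and weakly compact. Define
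$$J(s)=(\tfrac12-\|s\|^2)(2-\langle s,\xi_0\rangle).$$
The second factor is positive on $K$, and
$$J'(s;\Delta)=-2\langle s,\Delta\rangle(2-\langle s,\xi_0\rangle)-(\tfrac12-\|s\|^2)\langle\Delta,\xi_0\rangle.$$
It suffices to find a curve in $K$ that starts at $s$ with a velocity $\Delta$ satisfying $J'(s;\Delta)<0$. A nearby point of the curve then serves as $r$. There are three cases.

(i) Let $\|s\|^2>1/2$. Move the mass of $\mu$ by $\tau\mapsto\tau+\epsilon$. The norm does not change, so $\langle s,\Delta\rangle=0$, while $\langle\Delta,\xi_0\rangle=\int k'd\mu<0$.

(ii) Let $\|s\|^2\le1/2$, with $\mu$ not concentrated at one point. Move the mass by $\tau\mapsto\tau+\epsilon v(\tau)$, where $v(\tau)=1/\tau-1$. For $\epsilon\le1$ the mass stays in $[1,\infty)$. We have $\langle\Delta,\xi_0\rangle=\int k'v\,d\mu\ge0$. Since $v$ is strictly decreasing,
$$2\langle s,\Delta\rangle=\iint k'(\tau-\tau')(v(\tau)-v(\tau'))\,\mu(d\tau)\mu(d\tau')>0.$$

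(iii) Let $s=a\xi_\tau$ with $0\le a\le1/\sqrt2$. Increase $a$, so that $\Delta=\xi_\tau$. Then $J'(s;\Delta)=-2a(2-ak(\tau))-(\frac12-a^2)k(\tau)$.

In each case $J'(s;\Delta)<0$. Multiplying $J$ by a small positive constant gives the bound on $J''$. $\square$

*Proof of Lemma 2.8.* Consider the rooted tree in which every vertex has four children. Label its vertices by independent variables uniform on $[0,2\pi]$, and identify the resulting probability space with $[0,1]$. Let $\theta$ be the label of the root and $S_1,\dots,S_4$ the labelings of the four subtrees. These five objects are independent, and each $S_i$ preserves the measure. For $|x|\le1$ put
$$F(x)=\cos\Big(\theta+\sum_{i=1}^4x\circ S_i\Big).$$
We first show that
$$\|x-F(x)\|>1/50\quad\text{whenever }|x|\le1.\tag{14}$$

Suppose that some $x$ violates (14). Take two random labelings that agree on the first $n$ levels and are otherwise independent. Let $X_n$ be the difference of the two values of $x$, and put $d_n=(EX_n^2)^{1/2}$. If $E_n$ denotes conditioning on the first $n$ levels, then $d_n^2=2\|x-E_nx\|^2\to0$.

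The variable $X_n$ is symmetric, and $|X_n|\le2$. Since $\cos v\le1-v^2/3$ on $[-2,2]$,
$$0\le E|E_n\exp(ix)|^2=E\cos X_n\le1-d_n^2/3.$$
If the labelings agree on $n+1$ levels, integration over the common root label shows that the two values of $F(x)$ have mean square difference $1-(E\cos X_n)^4$. Consequently, $d_n\ge1/2$ implies
$$d_{n+1}\ge\big(1-(11/12)^4\big)^{1/2}-2/50>1/2.$$
Also $d_0\ge1-2/50$, because $F(x)$ has variance $1/2$. Thus $d_n\ge1/2$ for all $n$, a contradiction. This proves (14).

Now put
$$G(x,u)=\tfrac12\|u-F(x)\|^2+\tfrac12\|x\|^2,\qquad\Phi_0(s)=\tfrac12\langle\Sigma s,s\rangle+\gamma G(s).$$
For a bounded direction $\Delta=(\Delta_x,\Delta_u)$, we have $\|\sum\Delta_x\circ S_i\|\le4\|\Delta_x\|$. Since $|u-F(x)|\le2$ on $K$,
$$|G''(s;\Delta)|\le(\|\Delta_u\|+4\|\Delta_x\|)^2+32\|\Delta_x\|^2+\|\Delta_x\|^2\le50\|\Delta\|^2.$$
Hence $\Phi_0$ is convex and has bounded second derivatives. It is clearly bounded and continuous. Furthermore,
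$$\Phi_0'(s;\Delta)-\langle Ls,\Delta\rangle=\gamma\big[\langle u-F(x),\Delta_u-F'(x;\Delta_x)\rangle+\langle x-u,\Delta_x\rangle\big].$$

Let $\kappa=1/500$. If $\|u-F(x)\|\ge\kappa$, take $\Delta=(0,F(x)-u)$. The bracket is then at most $-\kappa^2$. Otherwise take $\Delta=(u-x,0)$. By (14), $\|\Delta\|\ge9\kappa$, and the bracket is at most $4\kappa\|\Delta\|-\|\Delta\|^2\le-\kappa^2$.

In both cases $s+\Delta\in K$ and $\|\Delta\|\le2$. Taylor's formula gives (8) for $r=s+\tau\Delta$, with a small $\tau>0$ and an $\epsilon_0>0$ that do not depend on $s$. $\square$

## 5. Proofs of the non-existence theorems

We begin with Theorem 2.3. Write $c=c_t$, $w=w_t$ and $\mathcal G=\mathcal F_j$. It is enough to treat two cases.

- *Case I.* With positive probability, $c$ violates (1) and is a gradient. We exclude equilibria.
- *Case II.* With positive probability, $c$ violates (1) and is not a gradient. We exclude $\epsilon$-equilibria for some $\epsilon>0$.

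The technology will force equilibrium prices into a family indexed by the set $K$ of Lemma 2.7 or Lemma 2.8. At each price in this family, demand will violate one of the capacity constraints.

*1st step: smoothing.* For $\theta\in R^d$, let $D_\theta$ be the diagonal matrix with entries $\exp\theta^i$, and put $c^\theta(p)=D_\theta c(D_\theta p)$. Then $c^\theta\to c$ locally uniformly as $\theta\to0$.

A violation of (1) is detected by a linear functional $\ell_1(c)=(p-q)(c(p)-c(q))$ with rational $p,q$. Failure to be a gradient is detected by the integral $\ell_2(c)$ of $c$ around an oriented triangle with rational vertices. There are only countably many such functionals. Hence we can fix them, together with an $\epsilon_1>0$ and an event $A\in\mathcal F_t$ of positive probability, so that on $A$:

- $\ell_1(c^\theta)>0$ for all $|\theta|\le\epsilon_1$;
- in Case I, $c$ is a gradient;
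- in Case II, $\ell_2(c^\theta)>0$ for all $|\theta|\le\epsilon_1$.

Split the given uniform variable into independent uniform variables $\zeta,\zeta'$, and put $\mathcal H=\mathcal G\vee\sigma(\zeta)$. The function $m(v)=\chi_AD_vc(D_ve)$ is bounded by (D.2), and $m(v+\theta)=\chi_AD_vc^\theta(D_ve)$. Lemma 2.6 therefore gives an $\eta$, with $|\eta|\le\epsilon_1$, for which
$$\tilde c(p)=E[\chi_Ac^\eta(p)\mid\mathcal H]$$
is of class $C^2$ on $R^d_{++}$.

On the event $\{P(A\mid\mathcal H)>0\}$ we have $\ell_1(\tilde c)>0$ and, in Case II, $\ell_2(\tilde c)>0$. In Case I, $\tilde c$ inherits the homogeneity property (6). In both cases $0\le\tilde c^i(p)\le\sup w/p^i$.

*2nd step: the price family.* Below we choose an event $B\in\mathcal H$ of positive probability. Put $\beta=P(B\mid\mathcal G)$. For any such $B$ there are $\mathcal H$-measurable variables $U,V$ satisfying
$$E[\chi_B\varphi(U,V)\mid\mathcal G]=\beta\int_0^1\!\!\int_0^1\varphi\tag{15}$$
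for bounded Borel $\varphi$. Indeed, write $B=\{\omega:\zeta(\omega)\in B_\omega\}$, where the $B_\omega$ are the sections of a set in $\mathcal G\otimes\mathcal B[0,1]$. Given $\mathcal G$ and $B$, the variable $\mathrm{Leb}(B_\omega\cap[0,\zeta])/\mathrm{Leb}(B_\omega)$ is uniform. Split it into two.

We shall also choose $\mathcal H$-measurable vectors $\pi(s)$, $s\in K$. They will be affine in $s(U)$ on $B$, independent of $s$ outside $B$, and confined to a fixed compact subset of $R^d_{++}$. Put
$$h(s)=D_\eta\pi(s)\ \text{ on }A,\qquad h(s)=e\ \text{ outside }A.$$

Let $P'$ be a regular conditional distribution, given $\mathcal G$, of all the random elements just introduced. These include $c$ and $\tilde c$, viewed as elements of the Polish spaces of continuous and $C^2$ functions. Write $E'$ for the corresponding integral, and put $W=E'w$. Conditioning first on $\mathcal H$, we find
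$$E'(h(r)-h(s))\,c(\lambda h(s))=E'(\pi(r)-\pi(s))\,\tilde c(\lambda\pi(s)).\tag{16}$$
By (15), both sides are continuous in $r,s\in K$ and $\lambda>0$. Hence (16) holds a.s. for all these arguments simultaneously.

Our aim is to construct a function $\Phi(s)$ that is $\mathcal G$-measurable, is convex and continuous in $s$, and satisfies $W/2\le\Phi\le2W$. Given such a function, define
$$\lambda(s)=W/\Phi(s),\qquad Q(r,s)=\Phi(r)-E'h(r)\,c(\lambda(s)h(s)).$$
By (D.2), $E'h(s)c(\lambda(s)h(s))=\Phi(s)$. So (16) yields
$$Q(r,s)=\Phi(r)-\Phi(s)-E'(\pi(r)-\pi(s))\,\tilde c(\lambda(s)\pi(s)).\tag{17}$$
We shall arrange that, a.s. on $\{\beta>0\}$,
$$\inf_rQ(r,s)<0\ \text{ for every }s\quad\text{(Case I)},\qquad\sup_s\inf_rQ(r,s)<0\quad\text{(Case II)}.\tag{18}$$

*3rd step: construction of $\Phi$.* Where $\ell_1(\tilde c)>0$, the Jacobian satisfies $b\,\nabla\tilde c(\pi_1)b>0$ for some rational $b$ and some rational $\pi_1\in R^d_{++}$.

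*Case I.* After rescaling $b$, we can choose non-random $\pi_1$, $b$, $\rho_0>0$ and an event $B\in\mathcal H$ of positive probability such that
$$b\,\nabla\tilde c(\pi_1+\tau b)\,b\ge1\quad\text{on }B\text{ for }|\tau|\le\rho_0.$$
Take $K$ and $J$ from Lemma 2.7. For a constant $0<\rho<\rho_0/2$, set
$$\pi(s)=\pi_1+\chi_B\,\rho\,s(U)b,\qquad\Psi(s)=E'\chi_B\int_0^{\rho s(U)}b\,\tilde c(\pi_1+\tau b)\,d\tau.$$
Then $\Psi'(s;r-s)=E'(\pi(r)-\pi(s))\tilde c(\pi(s))$, and $\Psi''(s;\Delta)\ge\rho^2\beta\|\Delta\|^2$ by (15). Thus $\Psi+\rho^2\beta J$ is convex, and so is
$$\Phi=W\exp\{(\Psi+\rho^2\beta J)/W\}.$$
For small $\rho$, we have $W/2\le\Phi\le2W$. By (6), the term subtracted last in (17) equals $(\Phi(s)/W)\Psi'(s;r-s)$. Therefore
$$Q(s+\tau(r-s),s)=\tau\,\frac{\Phi(s)}W\,\rho^2\beta\,J'(s;r-s)+o(\tau)\qquad(\tau\downarrow0).$$
Lemma 2.7 now gives (18).

*Case II.* Where $\ell_2(\tilde c)>0$, the Jacobian is non-symmetric at some rational point $\pi_3$. Put $\pi_2=\pi_1$ and consider the $d\times2$ matrices
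$$N_1=(b,0),\qquad N_2=(0,b),\qquad N_3=\tau(e_i,e_l),$$
where $e_i,e_l$ are coordinate vectors. Let $L_k(\omega)=N_k^\top\nabla\tilde c(\pi_k)N_k$. Then $L_1(\omega)+L_2(\omega)$ is a positive multiple of the identity. For suitable $i,l$ and a small rational $\tau>0$, the sum of the three matrices belongs to $\mathcal L$.

By countability, we can fix non-random $\pi_k$ and $N_k$ for which this happens with positive probability. Choose a triple $(\bar L_1,\bar L_2,\bar L_3)$ in the support of the law of $(L_k(\omega))$ such that $L=\sum\bar L_k\in\mathcal L$. Take $K$, $\Phi_0$ and $\epsilon_0$ from Lemma 2.8.

Let $B\in\mathcal H$ be an event of positive probability on which two conditions hold. First, each $L_k(\omega)-\bar L_k$ has Euclidean operator norm at most $\epsilon_0/48$. Second, the first and second derivatives of $\tilde c$ are bounded by a non-random constant on fixed neighborhoods of the points $\pi_k$.

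For a small constant $\rho>0$, put $B_k=B\cap\{(k-1)\rho\le V<k\rho\}$, $k=1,2,3$. Define
$$\pi(s)=\pi_k+\rho N_ks(U)\ \text{ on }B_k,\qquad\pi(s)=e\ \text{ elsewhere},$$
$$\Phi(s)=W+E'(\pi(s)-\pi(0))\,\tilde c(\pi(0))+\rho^3\beta\,\Phi_0(s).$$
This function is convex and continuous.

In the following estimates, the implied constants are non-random and do not depend on $r$, $s$ or $\rho$. Since $P'(B_k)=\rho\beta$, we have $\Phi=W+O(\rho^2)$ and $\lambda(s)=1+O(\rho^2)$. Hence, on $B_k$,
$$\tilde c(\lambda(s)\pi(s))=\tilde c(\pi_k)+\rho\,\nabla\tilde c(\pi_k)N_ks(U)+O(\rho^2).$$
Substitute this into (17) and use (15). The Euclidean lengths of $s(U)$ and $r(U)-s(U)$ have product at most $4$, so
$$Q(r,s)=\rho^3\beta\,\big[\Phi_0(r)-\Phi_0(s)-\langle Ls,r-s\rangle+\vartheta\big],\qquad|\vartheta|\le\epsilon_0/4+O(\rho).$$
For small $\rho$, we have $W/2\le\Phi\le2W$, and (8) gives $\inf_rQ(r,s)\le-\rho^3\beta\epsilon_0/2$ for all $s$. This proves (18).

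*4th step: the production sector.* From here on, the two cases are treated together. Choose $R\ge1$ so that $w$ and all coordinates of all the $h(s)$ lie in $[1/R,R]$. Put $M=3dR^6$ and
$$Y=\{y\in\mathcal X_t:\ y\le Me,\ \ E[h(s)y\mid\mathcal G]\le\Phi(s)\text{ for all }s\in K\}.$$
A countable dense subset of $K$ defines the same set, so $Y$ has the form (5).

Let $Z_j$ consist of the plans with $y_{jt}\in Y$ and all other components zero. Let all other technology sets be $\{0\}$. Put $a_t=0$, and let all other endowments equal $e$. Conditions (A.1) and (A.2) are immediate. Condition (A.3) holds because $\delta e\in Y$ for small $\delta$.

Suppose that this sector has a $2^{-n}$-equilibrium for each $n$, with price $p_n$ and output $y_n$ at market $t$. In Case I, suppose instead that it has an equilibrium, and take the constant sequence. By the Borel–Cantelli lemma,
$$y_n-c(p_n)\to0\quad\text{a.s.}\tag{19}$$
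Adjoin all the $(p_n,y_n)$ to the random elements whose conditional law is $P'$. Let $Y'$ be the set of Borel functions $y$ of these elements such that $0\le y\le Me$ and $E'h(s)y\le\Phi(s)$ for all $s$. Then $y_n\in Y'$ a.s. We claim that
$$\kappa_n:=\sup_{y\in Y'}E'p_ny-E'p_ny_n\to0\quad\text{a.s.}\tag{20}$$

Fix a countable algebra generating the Borel sets. Let $f_1,f_2,\dots$ be the simple functions on this algebra with rational values in $[0,M]^d$. Under every law, they are dense in probability among the $[0,M]^d$-valued functions. Since $\Phi\ge W/2$, every $\tau y$ with $y\in Y'$ and $0<\tau<1$ is a limit of functions $f_k$ that belong to $Y'$.

The event $\Gamma_k=\{f_k\in Y'\}$ is in $\mathcal G$, and $\chi_{\Gamma_k}f_k$ defines an element of $Y$. The supremum in (20) equals $\sup_k\chi_{\Gamma_k}E'p_nf_k$. By (A.2) and monotone convergence, its expectation is at most $\sup_{y\in Y}Ep_ny$. Thus $E\kappa_n\le2^{-n}$, which proves (20).

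*5th step: the contradiction.* Fix a realization of the conditional law $P'$ for which $\beta>0$, each $E'|p_n|$ is finite, and (18)–(20) hold. From now on, "a.s." refers to $P'$.

Within the set $\{0\le y\le Me\}$, the set $Y'$ is given by the single convex constraint $\max_s[E'h(s)y-\Phi(s)]\le0$. This constraint is strict at $y=0$. The Kuhn–Tucker theorem ([15], Theorem 8.3.1), followed by the minimax theorem on $K$, yields $\lambda_n\ge0$ and $s_n\in K$ such that
$$E'p_ny-\lambda_n[E'h(s_n)y-\Phi(s_n)]\le E'p_ny_n+\kappa_n\quad\text{whenever }0\le y\le Me.$$
In Case I, choose $\lambda_n$ and $s_n$ independent of $n$. Put $q_n=\lambda_nh(s_n)$. Maximizing over $y$ and rearranging, we obtain
$$\lambda_n[\Phi(s_n)-E'h(s_n)y_n]+E'(p_n-q_n)^+(Me-y_n)+E'(q_n-p_n)^+y_n\le\kappa_n.\tag{21}$$
All three terms are nonnegative. Along a subsequence, $\lambda_n\to\lambda\in[0,\infty]$ and, for each coordinate $i$,
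$$(p_n^i-q_n^i)^+(M-y_n^i)\to0,\qquad(q_n^i-p_n^i)^+y_n^i\to0\quad\text{a.s.}\tag{22}$$

Suppose that $\lambda=\infty$. If $y_n^i$ stayed away from zero along a subsequence, then $p_n^i$ would be bounded there by (19) and (D.2), contradicting (22). Hence $y_n\to0$ a.s. But then the first term of (21) tends to infinity. So $\lambda<\infty$.

Suppose next that $\lambda\le R^2/M$. Fix a sample point where (19) and (22) hold, and let $\bar y$ be a limit point of $y_n$. By (D.2), there is an index $i$ with $p_n^ic^i(p_n)\ge1/(dR)$ along a subsequence converging to $\bar y$. By (22), either $\bar y^i=M$, or $\limsup p_n^i\le\lambda R\le R^3/M$ along it. In both cases $\bar y^i\ge M/(dR^4)$. Fatou's lemma gives
$$2R\ge\liminf\Phi(s_n)\ge\liminf E'h(s_n)y_n\ge M/(dR^5)=3R,$$
which is false. Thus $R^2/M<\lambda<\infty$.

If $p_n^i-q_n^i$ exceeded a positive number along a subsequence, then $y_n^i\to M$ there by (22). On the other hand, $c^i(p_n)\le R^2/\lambda_n$ along that subsequence, and $R^2/\lambda<M$. This contradicts (19). Hence $(p_n-q_n)^+\to0$ a.s.

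Consequently, $p_n$ and $c(p_n)$ are a.s. bounded sequences. By (D.3), $p_n$ stays in a compact subset of $R^d_{++}$, depending on the sample point. Since demand is strictly positive, (19) gives $\liminf y_n^i>0$. The second relation in (22) now shows that $p_n-q_n\to0$ a.s.

It follows that $y_n-c(q_n)\to0$ a.s. and boundedly. By (D.2), $E'h(s_n)y_n\to W/\lambda$. By (21), $\Phi(s_n)\to W/\lambda$, that is, $\lambda(s_n)\to\lambda$. Therefore
$$E'|y_n-c(\lambda(s_n)h(s_n))|\to0.$$
Since $y_n\in Y'$, we conclude that
$$\inf_rQ(r,s_n)\ge-R\,E'|y_n-c(\lambda(s_n)h(s_n))|\to0.$$
This contradicts (18) in both cases. Theorem 2.3, and with it Theorem 2.1, is proved. $\square$

*Proof of Theorem 2.5.* If $f$ is monotone, the argument leading to (9) applies with $C$, $\phi$, $-f$ in place of $\Pi_n$, $\sigma$, $c$.

If $f=\nabla\psi$, the functional $E\psi(u)+\phi(u)$ is $L_2$-continuous and bounded below on $C$. For any $\epsilon'>0$, Ekeland's principle [3] gives a $u\in C$ with
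$$E\psi(v)+\phi(v)\ge E\psi(u)+\phi(u)-\epsilon'\|v-u\|_2,\qquad v\in C.$$
Replace $v$ by $u+\tau(v-u)$ and let $\tau\downarrow0$. This yields (7) with $\epsilon=\epsilon'\operatorname{diam}C$.

For the converse statements, take independent $U$, $V$, $\eta$, where $U,V$ are uniform and $\eta$ has a smooth density with support close to $0$. The function $\tilde c(v)=-Ef(v+\eta)$ is smooth and non-random. If the support is small enough, $\tilde c$ violates (1) when $f$ is not monotone, and is not a gradient when $f$ is not.

Carry out the 3rd step with $\mathcal G$ trivial, $B=\Omega$ and $W=1$, replacing $\lambda(s)$ by $1$. Neither positivity of prices nor homogeneity is then needed. For (a), use the family of Case I and the convex function $\Psi+\rho^2J$. For (b), use the family and the function $\Phi$ of Case II.

The affine map $s\mapsto\pi(s)+\eta$ is an $L_2$-homeomorphism of $K$ onto a set $C$ of the required kind. It carries the chosen function to a convex continuous $\phi$ on $C$. For $u=\pi(s)+\eta$ and $v=\pi(r)+\eta$,
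$$Ef(u)(v-u)=-E(\pi(r)-\pi(s))\,\tilde c(\pi(s)).$$
In (a), the left side of (7) vanishes at $v=u$, and its derivative there in the direction $\pi(r)-\pi(s)$ is $\rho^2J'(s;r-s)$. This is negative for some $r$. In (b), the infimum of the left side over $v$ is at most $-\rho^3\epsilon_0/2$ for every $u$. $\square$

**Remark 5.1.** The 4th and 5th steps allow prices and outputs to depend on additional randomness. Non-existence therefore persists if the $\sigma$-algebras are enlarged by sunspots independent of $\mathcal F$ and $Y$ is defined by the same inequalities. By Theorem 2.2, in contrast, every admissible model with finitely many states has an equilibrium, whatever the demand.

Theorem 2.3 uses infinitely many capacity constraints, and it says nothing about narrower classes of technologies. Nor does it cover a market whose uncertainty is atomless but is entirely inherited from its suppliers. Whether the condition of Theorem 2.2 remains necessary at such markets, when the initial $\sigma$-algebras are trivial, is not settled here.
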